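\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ran}{\operatorname{ran}}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{coro}[thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{exmp}[thrm]{Example}

\title{\bf Stability of Path Integral Adaptation:\\ the Balance Heuristic versus Discarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path integral control learns a feedback controller for a diffusion process from weighted paths that were generated by earlier controllers. The existing consistency theorem for this form of Adaptive Multiple Importance Sampling (AMIS) assumes uniformly bounded controls, which the algorithm does not enforce. We show that the re-weighting scheme decides whether this assumption can be dropped. With the balance heuristic, a linearly parametrized controller converges almost surely to the Kullback--Leibler optimum of its class and the estimator is consistent, for arbitrary batch sizes and without projection or regularization. We require a non-negative integrand with a moment of order above one, valid Girsanov weights, and moment and rank conditions on the basis functions. Under a further integrability condition the asymptotic variance is that of the limiting proposal, also for an unbiased variant of linear cost. In contrast, we construct a problem with a bounded integrand and a bounded basis on which flat re-weighting and both discarding rules of Thijssen and Kappen, run with one sample per iteration, are inconsistent.
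\end{abstract}

\section{Introduction}\label{sect:intro}

An expected value over a diffusion process is often determined by paths that the process seldom produces. Importance Sampling (IS) deals with this by adding a drift that steers the process towards these paths, and correcting with the Girsanov weight. The best drift solves a stochastic control problem, and that solution is itself an expected value over paths. This suggests a loop: use the current controller to sample, and use the samples to fit a better controller. The loop is the basis of path integral control with state feedback \cite{TK15,KR16} and of the cross-entropy method for diffusions \cite{ZWH14}.

When the samples of all iterations are recycled, one obtains an instance of Adaptive Multiple Importance Sampling (AMIS). There are two classical ways to weight the samples. Flat re-weighting divides by the density of the proposal that generated the sample \cite{OB92}. The balance heuristic divides by the mixture of all proposals used so far \cite{VG95,OZ00,CMMR12}. Flat weights are cheap and give a martingale. Balance weights have quadratic cost and depend on later samples, and the consistency of balance-AMIS was left open in \cite{CMMR12}.

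For these reasons Thijssen and Kappen \cite{TK18} proposed to use flat weights and to discard the early iterations. They proved consistency for diffusions, with deterministic discarding times, provided that all controls obey one uniform bound. But the controls are computed from the weighted samples, and nothing in the algorithm bounds them. A poor controller gives degenerate weights, and degenerate weights can give a poorer controller. So their theorem does not tell us whether the loop converges.

Other convergence results for adaptive IS restrict the parameter or use a different update. Delyon and Portier \cite{DP18} prove consistency and a central limit theorem for flat weights on a compact parameter set, and note that their method does not extend to the balance heuristic. In \cite{DP21} a defensive density is mixed into the proposals. Marin, Pudlo and Sedki \cite{MPS19} prove consistency of a modified AMIS, which learns from the last batch only, applies the balance heuristic only to the output, and has batch sizes with $\sum_k1/N_k<\infty$. Gradient based updates are treated in \cite{AM21,Aky22}. In control, recent work on model predictive path integral control analyzes the infinite-sample iteration \cite{FSW26,FB26} and finite-sample errors over a fixed number of iterations \cite{FB26}; that method does not recycle samples.

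In this work we analyze the loop of \cite{TK18} as it stands. Our main result, Theorem~\ref{thrm:main}, is that with the balance heuristic it stabilizes itself. Under moment and rank conditions, and assuming that the Girsanov weights are valid, both the controller and the estimator converge almost surely. One sample per iteration is enough. The dynamics and the basis functions may be nonlinear, and the integrand needs no smoothness or convexity. No assumption is made about the behavior of the iterates.

Our second result, Theorem~\ref{thrm:counter}, is that the same statement is false for flat re-weighting, for discarding half of the samples, and for discarding at the time that maximizes the Effective Sample Size (ESS). So the boundedness assumption of \cite{TK18} cannot be removed, and the cross-evaluations in the balance heuristic provide a stability that these discarding rules lack. Finally, we show that this stability is available at linear cost.

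\paragraph{Outline.}
Section~\ref{sect:algo} describes the algorithm. Section~\ref{sect:balance} treats the balance heuristic, and Section~\ref{sect:discard} gives the counterexample. Asymptotic variance and computational cost are the subject of Section~\ref{sect:cost}. The proofs are in the appendices.

\section{Path integral AMIS}\label{sect:algo}

Under a probability measure $Q$, let
\begin{align*}
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad 0\le t\le T,
\end{align*}
where $B$ is an $m$-dimensional Brownian motion and $X_0$ may be random. A sample $X$ consists of the path together with $B$. We want to compute $\psi=\E_Q[h(X)]$ for a function $h\ge0$. In control problems $h$ is the exponential of minus the state cost.

Given a basis $g_t=g(t,X_t)\in\R^l$ and a matrix $A\in\R^{m\times l}$, the proposal with control $u_t=Ag_t$ is the law under which $dB_t-u_t\,dt$ is a Brownian increment. Stack the rows of $A$ into a vector $a\in\R^d$, $d=ml$, stack the rows of $\int_0^TdB_t\,g_t^\top$ into $F\in\R^d$, and put $G=I_m\otimes\int_0^Tg_tg_t^\top dt$. By Girsanov's Theorem the proposal $P_a$ has density
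\begin{align}\label{eq:density}
p_a=\frac{dP_a}{dQ}=e^{\ell_a},\qquad \ell_a=a^\top F-\tfrac12a^\top Ga .
\end{align}
We regard $\ell_a$ as a linear function of $Y=(F,G)\in\R^q$, where $q=d+d^2$.

We write $\nu(f)=\int f\,d\nu$ for a measure $\nu$, and $|\cdot|$ for the Euclidean norm. Let $\pi$ be the measure $h\,dQ$, so that $\psi=\pi(1)$ and $P^\star=\pi/\psi$ is the zero variance proposal. The divergence $\operatorname{D_{KL}}(P^\star\|P_a)$ is minimized by
\begin{align}\label{eq:astar}
a^\star=\pi(G)^{-1}\pi(F).
\end{align}
If the optimal control has the form $Ag$, then $a^\star$ is its parameter. Path integral adaptation \cite[Section~6]{TK18} replaces $\pi$ in Eq.~\eqref{eq:astar} by the weighted sample. In Algorithm~\ref{algo:pi} the samples are numbered consecutively, the batch sizes $N_k\ge1$ are deterministic, and $^+$ is the pseudo-inverse.

\begin{algorithm}
\caption{Path integral AMIS}\label{algo:pi}
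Start with $a=\hat a_0=0$ and $n=0$. At iteration $k=1,2,\ldots$ do
\begin{description}
\item[Generation.] Repeat $N_k$ times: increase $n$ by one, set $a_n=a$, draw $X^n\sim P_{a_n}$, and store $h_n=h(X^n)$ and $Y_n=(F_n,G_n)=Y(X^n)$.
\item[Re-weighting.] Form a weighted empirical measure $\hat\pi_n$ of $X^1,\ldots,X^n$.
\item[Output.] Return $\hat\psi_n=\hat\pi_n(1)$.
\item[Adaptation.] Set $a=\hat a_n=\hat\pi_n(G)^+\hat\pi_n(F)$.
\end{description}
\end{algorithm}

Balance-AMIS is the choice
\begin{align}\label{eq:balance}
\hat\pi_n=\sum_{i\le n}\frac{h_i}{S_n(Y_i)}\,\delta_{X^i},\qquad S_n=\sum_{i\le n}p_{a_i}.
\end{align}
We call $S_n(y)$ the coverage at $y$. It increases with $n$, it satisfies $Q(S_n)=n$, and $S_n\ge1$ because $a_1=0$. Discarding-AMIS, which we only need for $N_k=1$, is the choice
\begin{align}\label{eq:discard}
\hat\pi_n=\frac1{n-t_n}\sum_{t_n<i\le n}w_i\,\delta_{X^i},\qquad w_i=\frac{h_i}{p_{a_i}(Y_i)} .
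\end{align}
Flat-AMIS has $t_n=0$. The two discarding rules of \cite{TK18} are $t_n=\lceil n/2\rceil$, and a $t_n\in\{1,\ldots,n-1\}$ that maximizes $\widehat{\operatorname{ESS}}=(\sum w_i)^2/\sum w_i^2$, with sums over $t_n<i\le n$. For both we put $t_1=0$.

\section{Consistency of balance-AMIS}\label{sect:balance}

In this section we state the main result. Its assumptions concern the sampling problem and the basis only.
\begin{enumerate}[({A}1)]
\item $h\ge0$, and $h\in L^r(Q)$ for some $r>1$.
\item All moments of $G$ under $Q$ are finite, and $Q(p_a)=1$ for every $a$.
\item $\pi(G)$ is invertible, and the range of $G$ belongs $Q$-almost surely to a fixed countable family of subspaces.
\end{enumerate}

\begin{thrm}[Balance-AMIS is consistent]\label{thrm:main}
Assume (A1)--(A3), and run Algorithm~\ref{algo:pi} with the weights of Eq.~\eqref{eq:balance} and any batch sizes $N_k\ge1$. Then
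\begin{align*}
\hat a_n\to a^\star\qquad\text{and}\qquad\hat\psi_n\to\psi\qquad\text{almost surely.}
\end{align*}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rmrk}
The moment condition in (A1) is that of \cite[Theorem~4]{TK18}. Indicators of rare events are allowed.

Assumption (A2) holds for every bounded $g$. It also holds if $X_0$ and $\sigma$ are bounded and $\mu$ and $g$ grow at most linearly in the state. In that case $\sup_t|X_t|$ has Gaussian tails by Gronwall's Lemma, so Novikov's Condition holds on short time intervals, which suffices \cite[Corollary~3.5.14]{KS91}.

Assumption (A3) holds if $\psi>0$ and $G$ is almost surely invertible, which the algorithm of \cite{TK18} needs anyway in order to be defined for $N_1=1$. The range condition also holds for indicators of disjoint regions, where $G$ is diagonal but may be singular. In particular Theorem~\ref{thrm:main} covers both numerical experiments of \cite{TK18}, with $g=1$ and with $g=(1,x)$.
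\end{rmrk}

\begin{rmrk}
The proof uses only Eq.~\eqref{eq:density}, $G\succeq0$ and (A1)--(A3). It therefore applies unchanged to the Euler--Maruyama scheme, with $\psi$ and $a^\star$ defined by the discretized process.
\end{rmrk}

The difficulty is that a sample loses weight whenever a later proposal covers it. The matrix $\hat\pi_n(G)$ could therefore collapse and send $\hat a_n$ to infinity. We exclude this in three steps.

First, a proposal cannot cover an old sample without covering its neighborhood, so part of the lost weight returns through new samples. This bounds $|\hat a_n|$ by a power of $\log n$. That is not yet enough, since a parameter of size $\sqrt{\log n}$ can already hide a typical path from $n$ samples.

Second, the bound does imply that a region is estimated accurately once its coverage is large, and that it remains so for a very long time.

Third, $\hat a_n$ maximizes a weighted likelihood. If it is large, then some region must reward a direction that the well covered regions do not yet constrain. The proposal $P_{\hat a_n}$ covers that region, which then constrains one more direction. This can happen at most $d$ times in a row.

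\section{Inconsistency of flat- and discarding-AMIS}\label{sect:discard}

With the weights of Eq.~\eqref{eq:discard}, one unlikely sample can outweigh the whole history. The controller then fits that sample and may lose sight of everything found before. In this section we show that this can repeat forever.

\begin{thrm}[Flat- and discarding-AMIS can diverge]\label{thrm:counter}
For every $\varepsilon\in(0,1)$ there are a diffusion with scalar noise and a random initial state, a bounded basis $g\in\R^{41}$ for which $G$ is always invertible, and a function $0<h\le1$, with the following property. Run Algorithm~\ref{algo:pi} with $N_k=1$ and the weights of Eq.~\eqref{eq:discard}.
\begin{enumerate}
\item For $t_n=0$ and for $t_n=\lceil n/2\rceil$, with probability at least $1-\varepsilon$ we have $|a_n|\to\infty$ and $\hat\psi_n\to0$.
\item For the ESS-optimized $t_n$, with probability at least $1-\varepsilon$ we have $|a_n|\to\infty$, and $\hat\psi_n\to0$ along a deterministic subsequence.
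\end{enumerate}
In particular, none of these estimators converges in probability to $\psi>0$.
\end{thrm}
\begin{proof}
The problem is given in Example~\ref{exmp:counter} and analyzed in Appendix~\ref{app:counter}.
\end{proof}

This problem satisfies (A1)--(A3), so balance-AMIS is consistent on it. Moreover, every fixed proposal $P_a$ gives an IS estimate of finite variance.

\begin{exmp}\label{exmp:counter}
Let $s_0$ be a large perfect cube, and put $s_{j+1}=s_j^2$, $\lambda_j=\log s_j$ and $\rho_j=\lambda_j^{1/4}$. The state is $X_t=(J,\eta,B_t)$ for $0\le t\le1$. The first two coordinates are independent and constant in time: $\eta$ is uniform on $[1,2]$, and $J$ is a discrete label.

The labels come in generations. Generation $j\ge1$ has probability $1/\lambda_j$, divided equally over the $s_j^{13}$ labels $(j,\xi)$, where $\xi$ runs through the grid of spacing $s_j^{-1/3}$ in $(0,1]^{39}$. Generation $0$ is the single label $0$, with the remaining probability $1-1/\lambda_0$.

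Write $a=(a^0,a^1,z)\in\R\times\R\times\R^{39}$, and read upper indices modulo $2$. Define invertible matrices of operator norm at most one by $R_0=I$ and
\begin{align*}
R_{(j,\xi)}\,a=\left(\frac{4\sqrt{\lambda_j}}{s_j}\,a^j,\ \ \frac{\sqrt{12\lambda_j}}{s_{j-1}}\,a^{j-1},\ \ \frac{z-a^j\xi}{s_{j-1}}\right).
\end{align*}
Let $\phi(t)\in\R^{41}$ consist of the $L^2$-normalized indicators of $41$ disjoint time intervals. We take the basis $g_t=R_J^\top\phi(t)$ and put $Z=\int_0^1\phi\,dB$. Then $F=R_J^\top Z$ and $G=R_J^\top R_J$.

A sample of generation $j$ is a \emph{hit} if $|Z-c_j|\le\rho_j$, and a \emph{miss} otherwise, where
\begin{align*}
c_0=0,\qquad c_1=\big(4\sqrt{\lambda_1},-\sqrt{12\lambda_1},0\big),\qquad c_j=\big(4\sqrt{\lambda_j},0,0\big)\quad(j\ge2).
\end{align*}
On the hits of generation $0$, $1$ and $j\ge2$, let $h$ equal $s_0^{-21}$, $s_1^6$ and $1$ respectively. On the misses of generation $j$, let $h=\exp(-\eta\,e^{s_j+|Z|})$. Dividing $h$ by $s_1^6$ gives $h\le1$, and changes neither $a_n$ nor $t_n$.
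\end{exmp}

In this example a hit of generation $j$ tunes the controller so precisely to its label that the other labels of that generation, and all earlier generations, are no longer hit. What remains has so little mass that the first hit of generation $j+1$ takes over. The example is constructed for this purpose, and it does not say how often such an escape occurs in applications.

\section{Efficiency at linear cost}\label{sect:cost}

In this section we show that the adaptation has no asymptotic cost in variance. Write $P_\star=P_{a^\star}$ and $p_\star=p_{a^\star}$. We need slightly more than finite variance of this single proposal:
\begin{align}\label{eq:moment}
Q\big(h^2e^{\delta|Y|}/p_\star\big)<\infty\qquad\text{for some }\delta>0.
\end{align}
By H\"older's Inequality this holds if $g$ is bounded and $h\in L^r(Q)$ for some $r>2$.

\begin{thrm}\label{thrm:clt}
In the setting of Theorem~\ref{thrm:main}, assume Eq.~\eqref{eq:moment}. Then, in distribution,
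\begin{align*}
\sqrt n\,(\hat\psi_n-\psi)&\to\mathcal N\big(0,\Var_{P_\star}[h/p_\star]\big),\\
\sqrt n\,(\hat a_n-a^\star)&\to\mathcal N\big(0,\pi(G)^{-1}\Cov_{P_\star}[h\,(F-Ga^\star)/p_\star]\,\pi(G)^{-1}\big).
\end{align*}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

These are the limits that one would get by drawing every sample from $P_\star$.

Since Theorem~\ref{thrm:main} allows one sample per iteration, the usual separation of pilot and production samples removes the quadratic cost.
\begin{description}
\item[Pilot re-weighting] (at iteration $k$)\\
Draw one pilot path and $k$ production paths independently from $P_{a_k}$.\\
Compute $a_{k+1}$ from the $k$ pilot paths so far, using the balance heuristic.\\
Let $\tilde\psi_n$ be the average of the flat weights of the first $n$ production paths.
\end{description}
In $K$ iterations this draws $N=K(K+3)/2$ paths and evaluates Eq.~\eqref{eq:density} at most $K^2+K(K+1)/2\le3N$ times.

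\begin{coro}\label{coro:linear}
Under (A1)--(A3), the estimator $\tilde\psi_n$ is unbiased and converges to $\psi$ almost surely. If also Eq.~\eqref{eq:moment} holds, then $\sqrt n\,(\tilde\psi_n-\psi)\to\mathcal N(0,\Var_{P_\star}[h/p_\star])$ in distribution.
\end{coro}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

The price is that the controller is learned from only about $\sqrt{2N}$ paths. All our convergence results are asymptotic, and we give no bound on the length of the initial learning phase.

\appendix

\section{Proof of Theorem~\ref{thrm:main}}\label{app:main}

Markov's Inequality for $p_{xz/y}$ gives, for every $z\in\R^d$ and $x,y>0$,
\begin{align}\label{eq:expo}
Q\big(z^\top F\ge x,\ z^\top Gz\le y\big)\le e^{-x^2/(2y)} .
\end{align}
With $y=x$ this shows that $Y$ has all moments under $Q$, and hence under $\pi$. With $y\to0$ it shows that $z^\top F=0$ almost surely on $\{Gz=0\}$. By the countability in (A3), $F\in\ran G$ almost surely. Thus $\hat\pi_n(G)\hat a_n=\hat\pi_n(F)$, and for every $b\in\R^d$
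\begin{align}\label{eq:ls}
\hat\pi_n(\ell_{\hat a_n}-\ell_b)=\tfrac12(\hat a_n-b)^\top\hat\pi_n(G)(\hat a_n-b).
\end{align}
We will often use that
\begin{align}\label{eq:lip}
|\ell_a(y)|\le2\max(1,|a|)^2\,|y|\qquad(y\in\R^q),
\end{align}
which by linearity also bounds the oscillation of $\ell_a$ on small sets.

Throughout, the \emph{scale} $L$ runs through the powers of $256$, so that $\sum_LL^{-\epsilon}<\infty$ for every $\epsilon>0$. Let $K_L=[-L^{1/8},L^{1/8})^q$. For an integer $D\ge1$, a \emph{cell of order $D$} is a half-open dyadic cube of side $L^{-D}$ in $K_L$. There are at most $L^{(D+1)q}$ of them. A set $C\subset\R^q$ is identified with the event $\{Y\in C\}$. Note that $\pi(K_L^c)$ decays faster than every power of $L$. The threshold in ``for large $L$'' may be random.

\subsection*{Bounds on the weights}

\begin{lemm}\label{lemm:weights}
There are constants $c,\gamma>0$ such that for every fixed set of paths $E$, every $L$ and every $\Theta\ge1$,
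\begin{align}
\E\max_{n\le e^L}\hat\pi_n\big((1+|Y|)\ind_E\big)&\le cL\,\pi(E)^\gamma,\label{eq:upper}\\
\E\sum_{i\ge1}\frac{h_i\,\ind\{S_i(Y_i)\le\Theta\}}{S_i(Y_i)}&\le\psi\,(1+\log\Theta).\label{eq:upper2}
\end{align}
\end{lemm}
\begin{proof}
The function $S_i$ is determined before $X^i$ is drawn. So for $f\ge0$ the conditional mean of $f(X^i)/S_i(Y_i)$ is $Q(fp_{a_i}/S_i)$. Since $p_{a_i}/S_i\le\log(S_i/S_{i-1})$ for $i\ge2$, we have pointwise
\begin{align*}
\sum_{i\le N}p_{a_i}/S_i\le1+\log S_N .
\end{align*}
Stopping this sum before $S_i$ exceeds $\Theta$ gives Eq.~\eqref{eq:upper2}.

Now let $f=h(1+|Y|)\ind_E$ and $N=\lfloor e^L\rfloor$. As $S_n\ge S_i$ for $n\ge i$, the left side of Eq.~\eqref{eq:upper} is at most $\E\,Q(f(1+\log S_N))$. Fix $1<r_0<r_1<r$. Because $Q(\log S_N>L+x)\le e^{-x}$, H\"older's Inequality bounds this by a constant times $L\|f\|_{r_0}$, and then by a constant times $L\|h\ind_E\|_{r_1}$, with norms taken under $Q$. Interpolation gives $\|h\ind_E\|_{r_1}\le\pi(E)^\gamma\|h\|_r^{1-\gamma}$ for some $\gamma>0$.
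\end{proof}

\begin{lemm}\label{lemm:as}
Let $D,M\ge1$ be integers and let $\mathcal S\subset\R^q$ be a Borel set. There is a deterministic integer $\kappa=\kappa(D,M)\ge1$ such that almost surely, for large $L$ and all $n\le e^L$:
\begin{enumerate}[(i)]
\item $\hat\pi_n(1+|Y|)\le L^2$.
\item $\hat\pi_n((1+|Y|)\ind_E)\le L^{-M}$, where $E\supset K_L^c$ is the complement of the union of the cells $C$ of order $D$ with $\pi(C)\ge L^{-\kappa}$.
\item For every cell $C$ of order $D$, the function $f=\min(h,L^D)\ind_{C\cap\mathcal S}$ satisfies
\begin{align*}
\Big|\sum_{i\le n}f(X^i)-Q(fS_n)\Big|\le L^{-M}Q(fS_n)+L^{D+M+1}.
\end{align*}
\end{enumerate}
\end{lemm}
\begin{proof}
Parts (i) and (ii) follow from Eq.~\eqref{eq:upper}, Markov's Inequality and the Borel--Cantelli Lemma, since $\pi(E)\le\pi(K_L^c)+L^{(D+1)q-\kappa}$.

For (iii), let $x_i=f(X^i)/L^D\in[0,1]$, with conditional means $\bar x_i=Q(fp_{a_i})/L^D$. For $|\theta|\le1$ the process $\exp(\theta\sum_{i\le n}x_i-(\theta+\theta^2)\sum_{i\le n}\bar x_i)$ is a supermartingale, so the probability that it ever exceeds $e^L$ is at most $e^{-L}$. Take $\theta=\pm L^{-M}$, and sum these probabilities over the cells and over $L$.
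\end{proof}

\subsection*{A first bound on the controls}

Let $V_\infty$ be the span of the ranges of all $G_i$ with $h_i>0$, and let $\Pi_\infty$ be the orthogonal projection on it. Every $\hat a_n$ lies in $V_\infty$.

\begin{lemm}\label{lemm:apriori}
Let $\beta=3q+9$. Almost surely there is an $n_0$ such that, for large $L$,
\begin{align*}
\hat\pi_n(G)\succeq L^{-\beta}\Pi_\infty\quad(n_0\le n\le e^L),\qquad|\hat a_n|\le L^\beta\quad(n\le e^L).
\end{align*}
\end{lemm}
\begin{proof}
For each subspace $V$ in (A3), let $\mathcal S_V=\{(F,G):G\succeq0,\ \ran G=V,\ F\in V\}$. Let $\pi'$ be the measure $\min(h,1)\,dQ$. The sets $C'=C\cap\mathcal S_V$, with $C$ a cell of order $2$, that violate
\begin{align}\label{eq:cellmass}
\pi'(C')\ge L^{-3q-1}
\end{align}
have total $\pi'$-mass at most $1/L$. By the Borel--Cantelli Lemma, $\pi'$-almost every point of $\mathcal S_V$ lies, for large $L$, in a set $C'$ that satisfies Eq.~\eqref{eq:cellmass}. There are countably many $V$, and the law of $X^i$ is absolutely continuous with respect to $Q$. So almost surely this applies to every $Y_i$ with $h_i>0$.

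Fix such an $i$. Let $V=\ran G_i$, with projection $\Pi_V$, and let $C'\ni Y_i$ be as above. For large $L$ we have $G\succeq\frac12G_i$ and $|F|\le|F_i|+1$ on $C'$, and $\ell_a=\ell_{\Pi_Va}$ there. If $|\Pi_Va|\le L^{3/4}$, then $\ell_a$ oscillates by at most $1$ on $C'$. If $|\Pi_Va|>L^{3/4}$, then the quadratic term dominates and $\ell_a\le-L$ on $C'$. Since $S_n\ge1$, it follows that
\begin{align}\label{eq:harnack}
S_n(y)\le eS_n(y')+1\le4S_n(y')\qquad(y,y'\in C',\ n\le e^L).
\end{align}

Let $f=\min(h,L^2)\ind_{C'}$ and $\Sigma=\sum_{k\le n}f(X^k)$, where $i\le n\le e^L$. Lemma~\ref{lemm:as}(iii) with $D=2$ and $M=1$ gives $Q(fS_n)\le2(\Sigma+L^4)$. Sample $i$ itself gives $\Sigma\ge\min(h_i,1)$. Hence $\Sigma\ge L^{-5}Q(fS_n)$ for large $L$. By Eq.~\eqref{eq:cellmass} and \eqref{eq:harnack},
\begin{align*}
\hat\pi_n(C')\ge\frac{\Sigma}{\sup_{C'}S_n}\ge\tfrac14L^{-3q-6},\qquad\text{so}\qquad\hat\pi_n(G)\succeq\tfrac18L^{-3q-6}G_i .
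\end{align*}
Finitely many of these $G_i$, say with $i\le n_0$, span $V_\infty$. Therefore $\hat\pi_n(G)\succeq L^{-3q-7}\Pi_\infty$ for large $L$ and $n_0\le n\le e^L$. Lemma~\ref{lemm:as}(i) now bounds $\hat a_n$ for these $n$, and the finitely many $n<n_0$ are covered by taking $L$ large.
\end{proof}

\subsection*{Regions with large coverage}

\begin{lemm}\label{lemm:covered}
Let $M\ge1$ be an integer and let $\epsilon>0$. Almost surely, for large $L$ and all $n\le e^L$:
\begin{enumerate}[(i)]
\item If $U$ is any union of cells of order $M$ on which $S_n\ge\exp(L^\epsilon)$, then
\begin{align*}
\big|\hat\pi_n\big((1,Y)\ind_U\big)-\pi\big((1,Y)\ind_U\big)\big|\le L^{-M}.
\end{align*}
\item $\hat\pi_n(1)\le L^{3\epsilon}$.
\end{enumerate}
\end{lemm}
\begin{proof}
Take an integer $D\ge2\beta+M+3$ and put $\bar h=\min(h,L^D)$. We have $\pi(h>L^D)\le L^{-D(r-1)}Q(h^r)$. So if $D$ is large enough, replacing $h$ by $\bar h$ changes all the integrals in the lemma by at most $L^{-M-1}$, for large $L$. For $\hat\pi_n$ this follows from Eq.~\eqref{eq:upper} and the Borel--Cantelli Lemma, and for $\pi$ from the Cauchy--Schwarz Inequality.

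By Lemma~\ref{lemm:apriori} and Eq.~\eqref{eq:lip}, $S_n$ is constant up to a factor $1+O(L^{-M-3})$ on each cell $C$ of order $D$. If $S_n\ge\exp(L^\epsilon)$ somewhere on $C$, then Lemma~\ref{lemm:as}(iii), with $M+3$ in place of $M$, gives
\begin{align}\label{eq:cell}
\sum_{i\le n}\frac{\bar h(X^i)\ind_C(Y_i)}{S_n(Y_i)}=\big(1+O(L^{-M-3})\big)\,Q(\bar h\ind_C)+O\big(L^{D+M+4}e^{-L^\epsilon}\big).
\end{align}
On $C$ the vector $(1,Y)$ has norm $O(L)$ and oscillation $O(L^{-D})$. Multiplying Eq.~\eqref{eq:cell} by its value at a corner and summing over the cells in $U$ proves (i).

For (ii), a sample with $S_n(Y_i)\le\exp(L^\epsilon)$ also has $S_i(Y_i)\le\exp(L^\epsilon)$. By Eq.~\eqref{eq:upper2} and the Borel--Cantelli Lemma, these samples have total weight at most $L^{2\epsilon}$ for large $L$. The others lie outside $K_L$, or in cells where Eq.~\eqref{eq:cell} holds. By Lemma~\ref{lemm:as}(ii) their total weight is at most $\psi+1$.
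\end{proof}

\subsection*{Adding one direction at a time}

Call a scale $L$ \emph{good} if $S_N\ge e^{L/2}$ on $K_L$, where $N=\lfloor e^L\rfloor$. By Eq.~\eqref{eq:lip}, for large $L$,
\begin{align}\label{eq:small}
|b|\le L^{1/8}\quad\Longrightarrow\quad|\ell_b|\le\sqrt L\ \text{ on }K_L .
\end{align}
So a large $L$ is good as soon as $|a_n|\le L^{1/8}$ for at least half of the $n\le N$. We fix the deterministic constants
\begin{align*}
D=M=3\beta+3,\qquad\kappa=\kappa(D,M),\qquad\omega=\kappa+4\beta+8,\qquad\alpha=16\,\omega d,
\end{align*}
and the scales $L_j=256^{\alpha^j}$, so that $L_{j+1}=L_j^\alpha$.

\begin{lemm}\label{lemm:good}
Almost surely, for all large $j$, one of $L_{j+1},\ldots,L_{j+d+1}$ is good.
\end{lemm}
\begin{proof}
Let $j$ be large, and suppose that none of them is good. For $i=0,1,\ldots,d$ we construct a union $U_i$ of cells of order $D$ at scale $L_{j+i}$ such that
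\begin{enumerate}[(a)]
\item $S_n\ge e^{L_j}$ on $U_i$ for all $n\ge\lfloor e^{L_{j+i}}\rfloor$,
\item $H_i=\pi(G\ind_{U_i})$ has at least $i$ eigenvalues that are $\ge L_{j+i}^{-\omega}$.
\end{enumerate}
Start with $U_0=\emptyset$. Suppose that $U_i$ is given, with $i\le d$. Put $L=L_{j+i+1}$, $L_-=L_{j+i}$ and $N=\lfloor e^L\rfloor$, and let $\Pi$ project on the span of $i$ leading eigenvectors of $H_i$. Call a cell of order $D$ at scale $L$ \emph{heavy} if its $\pi$-mass is at least $L^{-\kappa}$.

As $L$ is not good, at least $N/2$ indices $n\le N$ have $|a_n|>L^{1/8}$. Fix one, and write $a=a_n=\hat a_\nu$ with $\nu<n$. Lemma~\ref{lemm:apriori} gives $|a|\le L^\beta$. It also gives $\nu>e^{L_-}$, because $L_-^\beta\le L^{1/8}$. Put $b=\Pi a$ and $z=a-b$. By Eq.~\eqref{eq:lip} and Lemma~\ref{lemm:as}(ii), we have two bounds for each of $\ell_a$ and $\ell_b$: its oscillation on a cell is $O(L^{-\beta-3})$, and so is its $\hat\pi_\nu$-integral over the complement of the heavy cells. By Lemma~\ref{lemm:covered}(ii), $\hat\pi_\nu(1)\le L^{1/32}$.

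\emph{Step 1: $b$ is small.} A heavy cell $C$ satisfies $L^{-\kappa}\le\|h\|_r\,Q(C)^{1-1/r}$. Together with $Q(e^{\ell_a})=1$ and the oscillation bound, this gives $\ell_a\le O(\log L)$ on $C$. Hence, by Eq.~\eqref{eq:ls},
\begin{align*}
a^\top\hat\pi_\nu(G)a=2\hat\pi_\nu(\ell_a)\le L^{1/16}.
\end{align*}
The set $U_i$ is also a union of cells of order $M$ at scale $L$. By (a) and Lemma~\ref{lemm:covered}(i) with $\epsilon=\alpha^{-d-1}$, we have $\hat\pi_\nu(G)\succeq H_i-L^{-M}I$. Therefore
\begin{align*}
L_-^{-\omega}|b|^2\le a^\top H_ia\le L^{1/16}+1 .
\end{align*}
Since $L_-^\omega\le L^{1/16}$, we get $|b|\le\frac12L^{1/8}$. If $i=d$, then $b=a$, and this is the contradiction that proves the lemma. So let $i<d$.

\emph{Step 2: $P_a$ covers a heavy cell.} As $a\in V_\infty$, we have $|\Pi_\infty z|\ge|a|-|b|\ge2$. Eq.~\eqref{eq:ls} and Lemma~\ref{lemm:apriori} give $\hat\pi_\nu(\ell_a-\ell_b)\ge2L^{-\beta}$. The heavy cells contribute at least $L^{-\beta}$ to this integral, so one of them, say $C$, contains a point where $\ell_a-\ell_b\ge L^{-\beta-1}$. By the oscillation bound and Eq.~\eqref{eq:small},
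\begin{align}\label{eq:gain}
\ell_a-\ell_b\ge2L^{-\beta-2}\qquad\text{and}\qquad p_a\ge e^{-\sqrt L}\qquad\text{on all of }C.
\end{align}

\emph{Step 3: this cell constrains a new direction.} We have
\begin{align*}
\ell_a-\ell_b=z^\top F-z^\top Gb-\tfrac12z^\top Gz .
\end{align*}
Consider a path in $C$ with $z^\top Gz\le L^{-2\beta-5}$. It has $b^\top Gb\le\sqrt L$, so $|z^\top Gb|\le L^{-\beta-2}$ by the Cauchy--Schwarz Inequality. Then $z^\top F\ge L^{-\beta-2}$ by Eq.~\eqref{eq:gain}. Eq.~\eqref{eq:expo}, which holds for every $z$, shows that such paths have $Q$-mass at most $e^{-L/2}$. By H\"older's Inequality they carry at most half of $\pi(C)$. Since $|z|\le L^\beta$, the unit vector $\hat z=z/|z|\in\ker\Pi$ and the matrix $H_C=\pi(G\ind_C)$ satisfy
\begin{align}\label{eq:newdir}
\hat z^\top H_C\hat z\ge L^{-\kappa-4\beta-6}.
\end{align}

\emph{Step 4: construction of $U_{i+1}$.} Some cell $C$ is obtained in Step~2 for at least $N/(2L^{(D+1)q})$ indices $n$. By Eq.~\eqref{eq:gain}, $S_N\ge e^{L/2}\ge e^{L_j}$ on this cell. So $U_{i+1}=U_i\cup C$ satisfies (a).

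For (b), take $\hat z$ as in Eq.~\eqref{eq:newdir} and put $v=H_C\hat z/\sqrt{\hat z^\top H_C\hat z}$. Then $vv^\top\preceq H_C\preceq\pi(G)$ and $|v-\Pi v|^2\ge(\hat z^\top v)^2=\hat z^\top H_C\hat z$. Moreover
\begin{align*}
2H_{i+1}\succeq H_i+H_C\succeq L_-^{-\omega}\Pi+vv^\top .
\end{align*}
The last matrix has rank $i+1$, and its norm is bounded by a constant. The product of its non-zero eigenvalues is the Gram determinant
\begin{align*}
L_-^{-\omega i}\,|v-\Pi v|^2\ge L^{-\kappa-4\beta-7}=L^{1-\omega}.
\end{align*}
So each of these eigenvalues is at least $2L^{-\omega}$ for large $L$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
The series $\sum_jL_{j+1}\,\pi(K_{L_j}^c)^\gamma$ converges. By Eq.~\eqref{eq:upper}, almost surely
\begin{align*}
\max_{n\le e^{L_{j+1}}}\hat\pi_n\big((1+|Y|)\ind_{K_{L_j}^c}\big)\to0 .
\end{align*}
Apply Lemma~\ref{lemm:covered}(i) at scale $L_{j+1}$, with $U=K_{L_j}$ and $\epsilon=1/(2\alpha)$. We obtain a sequence $\epsilon_j\to0$ such that, if $j$ is large and $L_j$ is good,
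\begin{align}\label{eq:close}
\big|\hat\pi_n(1,Y)-\pi(1,Y)\big|\le\epsilon_j\qquad(e^{L_j}<n\le e^{L_{j+1}}).
\end{align}
As $\pi(G)$ is invertible, $|\hat a_n|\le|a^\star|+1$ for these $n$. For smaller $n$ we have $|\hat a_n|\le L_j^\beta$. Both bounds are at most $L_{j+1}^{1/8}$, so $L_{j+1}$ is good as well.

By Lemma~\ref{lemm:good} there are arbitrarily large good scales $L_j$. Hence all large $L_j$ are good, and Eq.~\eqref{eq:close} gives $\hat\pi_n(1,F,G)\to\pi(1,F,G)$.
\end{proof}

\section{Proof of Theorem~\ref{thrm:counter}}\label{app:counter}

We use Example~\ref{exmp:counter}, without the final normalization of $h$. Under $P_a$ we have $Z=R_Ja+\zeta$, where $\zeta$ is standard normal and independent of $(J,\eta)$. The flat weight and the update are
\begin{align}\label{eq:wls}
w=h\exp\big(\tfrac12|\zeta|^2-\tfrac12|Z|^2\big),\qquad a_{n+1}=\operatorname*{arg\,min}_a\sum_{t_n<i\le n}w_i\,|Z_i-R_{J_i}a|^2 .
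\end{align}
Below, $o(1)$ refers to $s_0\to\infty$, and all estimates are uniform in the generation and the label. We say that $a$ is \emph{at} the label $I$ of generation $j$ if $|R_Ia-c_j|\le\rho_j+1$. Then $|a|=O(s_j)$, and for $I=(j,\xi)$ with $j\ge1$,
\begin{align}\label{eq:at}
a^j=(1+o(1))s_j,\qquad|a^{j-1}|\le2s_{j-1},\qquad|z-a^j\xi|\le(\rho_j+1)s_{j-1}.
\end{align}

\begin{lemm}\label{lemm:one}
Let $a$ be at the label $I$ of generation $j$, put $s=s_j$, and draw one sample from $P_a$.
\begin{enumerate}[(i)]
\item A hit with label $I$ has probability at least $s^{-13-o(1)}$, and at least $1/10$ if $j=0$. Its weight lies in $[s^{-22},s^{-7}]$, and such hits contribute at most $s^{-21+o(1)}$ to $\E[w]$.
\item A hit of generation $j+1$ has probability $s^{-28+o(1)}$ and weight $s_{j+1}^{6+o(1)}$.
\item Outside an event of probability $s^{-32+o(1)}$ or less, we have $|\zeta|\le\lambda_j$, and the sample is either a hit as in (i) or (ii), or a miss whose generation $j'$ satisfies $s_{j'}+|Z|\ge s^{1/3}$.
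\end{enumerate}
\end{lemm}
\begin{proof}
On a hit of generation $j'\ge1$ we have $he^{-|Z|^2/2}=s_{j'}^{-8+o(1)}$. On a hit of generation $0$ this quantity is $s_0^{-21+o(1)}$.

(i) The label $I$ has probability $s^{-13+o(1)}$ if $j\ge1$, and $1-o(1)$ if $j=0$. Given this label, a hit means that $\zeta$ lies in a ball of radius $\rho_j$ whose center has norm at most $\rho_j+1$. This has probability at least $\Pr(\mathcal N(0,1)>1)-o(1)>0.15$. On a hit $|\zeta|^2=o(\lambda_j)$, so the weight is $s^{-8+o(1)}$ if $j\ge1$, and $s^{-21+o(1)}$ if $j=0$.

(ii) For every label $J$ of generation $j+1$ we have
\begin{align*}
c_{j+1}-R_Ja=\sqrt{\lambda_{j+1}}\,\big((4,-\sqrt{12},0)+o(1)\big).
\end{align*}
This follows from Eq.~\eqref{eq:at} if $j\ge1$, and from $R_Ja=o(1)$ if $j=0$. So a hit has $\frac12|\zeta|^2=(14+o(1))\lambda_{j+1}$. The probability of the generation and the volume of the ball are both $s^{o(1)}$, and the claims follow.

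(iii) We have $\Pr(|\zeta|>\lambda_j)\le s^{-32}$. For a label $J$ of generation $j'\ge j+2$ we have $R_Ja=o(1)$, so the hits of these generations have total probability at most $\sum_{j'\ge j+2}s_{j'}^{-8+o(1)}=s^{-32+o(1)}$.

Now let $|\zeta|\le\lambda_j$. For a label $J\ne I$ of generation $j$, Eq.~\eqref{eq:at} and the grid spacing show that the last block of $R_Ja$ has norm at least $\frac12s^{1/6}$, so there is no hit. For a label of generation $j'<j$ we have $|R_Ja|\ge|a^j|/s_{j-1}\ge\frac12s^{1/2}$, so there is no hit and $|Z|\ge s^{1/3}$. For $j'\ge j$ we have $s_{j'}\ge s^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:counter}]
Fix one of the three rules. Let $\tau_0=0$ and $I_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ with a hit of generation $j+1$, and let $I_{j+1}$ be the label of that hit. Stage $j$ consists of the samples $\tau_j<n\le\tau_{j+1}$.

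Consider the modified algorithm that, during stage $j$, replaces $a_n$ by $R_{I_j}^{-1}c_j$ whenever $a_n$ is not at $I_j$. Lemma~\ref{lemm:one} applies to each of its samples. We will find an event of probability $1-o(1)$ on which no replacement is ever made. On that event the modified and the original algorithm, driven by the same noise, coincide.

\emph{Step 1: the event.} For every stage $j$, with $s=s_j$, we require the following.
\begin{enumerate}[(E1)]
\item $s^{27}\le\tau_{j+1}-\tau_j\le s^{28.1}$.
\item All samples of the stage are as in Lemma~\ref{lemm:one}(iii). The misses have weight at most $e^{-s}$, and the log-weights of any two of them differ by at least $s$.
\item The hits with label $I_j$ in the stage have total weight at most $s^{7.2}$.
\item If $j\ge1$, every $\lceil s^{13.2}\rceil$ consecutive samples of the stage include a hit with label $I_j$. If $j=0$, the first three samples are such hits, and so is some sample in $(\lceil n/2\rceil,n]$ for each $2\le n<\tau_1$.
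\end{enumerate}
By Lemma~\ref{lemm:one}(ii), (E1) fails with probability at most $s^{-1+o(1)}$. For the other conditions we may therefore restrict attention to $s^{28.1}$ samples.

A miss as in Lemma~\ref{lemm:one}(iii) has $\log w=-\eta\,\Xi+\frac12|\zeta|^2-\frac12|Z|^2$ with $\Xi\ge\exp(s^{1/3})$. Hence $w\le e^{-s}$, and given the past, $J$ and $\zeta$, the density of $\log w$ is at most $\exp(-s^{1/3})$. By a union bound over samples and pairs, (E2) fails with probability at most $s^{-3}$. By Markov's Inequality, (E3) fails with probability at most $s^{28.1-21-7.2+o(1)}=s^{-0.1+o(1)}$. For $j\ge1$, (E4) fails with probability at most $s^{28.1}\exp(-s^{0.2-o(1)})$. The sum of all these bounds over $j$ is $o(1)$.

For (E4) with $j=0$, fix $n_1\ge3$. With probability $1-o(1)$ the first $n_1$ labels are $0$. Then each $a_n$ with $n\le n_1$ is zero or a convex combination of earlier $Z_i$, so $|Z_n|\le\sum_{i\le n}|\zeta_i|$. As $\rho_0\to\infty$, these samples are all hits with probability $1-o(1)$. The windows with $n>n_1$ fail with total probability at most $\sum_{n>n_1}0.9^{\lfloor n/2\rfloor}$, which is arbitrarily small for large $n_1$.

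From now on assume (E1)--(E4) for all $j$. Summing over the stages gives
\begin{align}\label{eq:totals}
\tau_{j+1}\le s_j^{29},\qquad\sum_{i<\tau_{j+1}}w_i\le s_j^{7.4},
\end{align}
and, for $j\ge1$,
\begin{align}\label{eq:totals2}
s_j^{13.5}\le\tau_j\le s_j^{14.5},\qquad\sum_{i<\tau_j}w_i\le s_j^{3.7},\qquad w_{\tau_j}\ge s_j^{5.9}.
\end{align}
In the remaining steps let $\max(\tau_j,1)\le n<\tau_{j+1}$ and $s=s_j$.

\emph{Step 2: the window $(t_n,n]$ contains a hit with label $I_j$.} This is clear if $n\le3$ or if the window contains $\tau_j$. For $t_n=0$ and $t_n=\lceil n/2\rceil$ the remaining cases follow from (E4) and Eq.~\eqref{eq:totals2}.

For the ESS-optimized rule, a window without such a hit consists of misses of stage $j$. By (E2) it has $\widehat{\operatorname{ESS}}\le(1+s^{29}e^{-s})^2$. The admissible window $(1,n]$ contains samples $2$ and $3$, whose weights are at least $s^{-22}$. By Eq.~\eqref{eq:totals} it has
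\begin{align*}
\widehat{\operatorname{ESS}}\ge1+\frac{2w_2w_3}{\sum_{1<i\le n}w_i^2}\ge1+s^{-60},
\end{align*}
which is larger. So a window without such a hit is never selected.

\emph{Step 3: $a_{n+1}$ is at $I_j$.} Let $W$ be the total weight of the hits with label $I_j$ in the window, and let $\bar Z$ be their weighted mean. Let $W'$ be the total weight of the rest of the window. Since $|\bar Z-c_j|\le\rho_j$, the point $y=R_{I_j}^{-1}\bar Z$ is at $I_j$, so $|y|=O(s)$. Also $|Z_i|\le|a_i|+|\zeta_i|=O(s)$ for $i\le n$. Comparing the objective in Eq.~\eqref{eq:wls} at $a_{n+1}$ and at $y$ gives
\begin{align*}
W\,|R_{I_j}a_{n+1}-\bar Z|^2\le O(s^2)\,W'.
\end{align*}
If the window contains $\tau_j$, then $W\ge s^{5.9}$ and $W'\le s^{3.7}+1$. Otherwise $W\ge s^{-22}$ and $W'\le s^{29}e^{-s}$. In both cases $|R_{I_j}a_{n+1}-\bar Z|\le1$, so $a_{n+1}$ is at $I_j$. As $a_1=0$ is at $I_0$, no replacement is ever made.

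\emph{Step 4: the limits.} Eq.~\eqref{eq:at} gives $|a_n|\to\infty$. For the first two rules, Eq.~\eqref{eq:totals} and \eqref{eq:totals2} give $\hat\psi_n\le3s^{7.4-13.5}$ for $j\ge1$, which tends to zero.

For the ESS-optimized rule take $n=s_j^{20}$ with $j\ge1$, which lies between $\tau_j$ and $\tau_{j+1}$. If the window contains $\tau_j$, its length is at least $n/2$, and $\hat\psi_n\le2s^{7.4-20}$. Otherwise all its weights are at most $s^{-7}$, and so is $\hat\psi_n$.
\end{proof}

\section{Proofs for Section~\ref{sect:cost}}\label{app:clt}

As in \cite{MPS19}, we compare the mixture with the limiting proposal. We control the difference by a standard device, a martingale in the dual of a Sobolev space.

\begin{proof}[Proof of Theorem~\ref{thrm:clt}]
Let $\chi$ be a real affine function of $Y$, and put $w=h\chi/p_\star$. We will show that
\begin{align}\label{eq:clt}
\sqrt n\,\big(\hat\pi_n(\chi)-\pi(\chi)\big)\to\mathcal N\big(0,\Var_{P_\star}[w]\big).
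\end{align}
The first claim is the case $\chi=1$. The second follows by the Cram\'er--Wold device and Slutsky's Lemma, because $\hat\pi_n(G)\to\pi(G)$ and $\hat a_n-a^\star=\hat\pi_n(G)^{-1}\hat\pi_n(F-Ga^\star)$ for large $n$.

After decreasing $\delta$, Eq.~\eqref{eq:moment} gives $P_\star(w^2e^{5\delta|Y|})<\infty$. Write $p_{a_i}/p_\star=e^{\theta_i\cdot Y}$. By Theorem~\ref{thrm:main}, $\theta_i\to0$ almost surely. Define
\begin{align*}
\varphi_n(y)=\frac{np_\star(y)}{S_n(y)}=\Big(\frac1n\sum_{i\le n}e^{\theta_i\cdot y}\Big)^{-1},\qquad\Delta_i(\varphi)=w(X^i)\varphi(Y_i)-P_{a_i}(w\varphi).
\end{align*}
Since $\sum_{i\le n}P_{a_i}(w\varphi_n)=n\pi(\chi)$, the left side of Eq.~\eqref{eq:clt} equals $n^{-1/2}\sum_{i\le n}\Delta_i(\varphi_n)$.

Let $\mathcal H$ be the Hilbert space with squared norm $\sum_{|k|\le q}\int_{\R^q}|\partial^k\varphi|^2e^{-4\delta|y|}dy$. Sobolev's Inequality on unit balls gives $|\varphi(y)|\le c\,e^{2\delta|y|}\|\varphi\|_{\mathcal H}$. By Jensen's Inequality, $\varphi_n(y)\le e^{\delta|y|}$ for large $n$. As the $\theta_i$ are bounded, $|\partial^k\varphi_n|\le c_k\varphi_n$, with random constants that do not depend on $n$. Furthermore $\varphi_n-1$ and all its derivatives tend to zero pointwise. By dominated convergence, $\|\varphi_n-1\|_{\mathcal H}\to0$ almost surely.

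The indicators $\iota_i=\ind\{|\theta_i|\le\delta\}$ are predictable. So the $\iota_i\Delta_i$ are martingale differences in the dual Hilbert space $\mathcal H^*$, with second moments at most $c^2P_\star(w^2e^{5\delta|Y|})$. Hence $n^{-1/2}\sum_{i\le n}\iota_i\Delta_i$ has bounded second moment, and
\begin{align*}
n^{-1/2}\sum_{i\le n}\iota_i\Delta_i(\varphi_n-1)\to0\quad\text{in probability.}
\end{align*}
By dominated convergence, the conditional variances of $\iota_i\Delta_i(1)$ tend to $\Var_{P_\star}[w]$ and the conditional Lindeberg condition holds. These are the hypotheses of the martingale central limit theorem \cite[Corollary~3.1]{HH80}. So $n^{-1/2}\sum_{i\le n}\iota_i\Delta_i(1)$ has the limit in Eq.~\eqref{eq:clt}.

It remains to treat the finitely many $i$ with $\iota_i=0$. For fixed $i$, the term $w(X^i)\varphi_n(Y_i)$ stays bounded. Put $x_n=np_{a_i}/S_n\le n$. Then $n^{-1/2}P_{a_i}(|w|\varphi_n)=Q(h|\chi|\,n^{-1/2}x_n)$. The integrand tends to zero pointwise, and for large $n$ it is at most
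\begin{align*}
h|\chi|\sqrt{x_n}\le h|\chi|\,(p_{a_i}/p_\star)^{1/2}e^{\delta|Y|/2},
\end{align*}
which is $Q$-integrable by the Cauchy--Schwarz Inequality. Thus $n^{-1/2}\Delta_i(\varphi_n)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:linear}]
The pilot paths form a run of balance-AMIS, so $a_k\to a^\star$ almost surely. Condition on this run. The production weights $w_n$ are then independent with mean $\psi$, which proves unbiasedness.

For a weight drawn under $P_a$ we have $\E[w\log^2(e^2+w)]=\pi(\log^2(e^2+h/p_a))$. By (A1) and Eq.~\eqref{eq:lip} this is bounded along the bounded sequence $a_k$. So the $w_n$ are uniformly integrable, and both $\Pr(w_n>n)$ and $n^{-2}\E[w_n^2\ind\{w_n\le n\}]$ are $O(1/(n\log^2n))$. Truncation at $n$ and Kolmogorov's strong law give $\tilde\psi_n\to\psi$.

Under Eq.~\eqref{eq:moment}, all but finitely many proposals satisfy $p_{a_k}\ge p_\star e^{-\delta|Y|}$. By dominated convergence the variances $Q(h^2/p_{a_k})-\psi^2$ tend to $\Var_{P_\star}[h/p_\star]$, and the squares of the corresponding weights are uniformly integrable. Lindeberg's Theorem gives the conditional limit law. It does not depend on the pilot run, so it is also the unconditional limit.
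\end{proof}

\end{document}
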